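# COMPARING CLASSIFIERS AT THE FULL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cross validation compares two learning methods at a training size smaller than the one at which they will be used. We show that for binary classification the comparison can be made at the full size $n$, from the same $n$ labeled observations and some unlabeled ones, with no stability condition on the methods and no regularity condition on the distribution. It is enough that, at size $n$ alone, one method beats the other by $\gamma$ with probability at least $1-\epsilon$. A black-box rule then selects it with error probability at most $3\exp(-c\min\{n\gamma^2,\gamma^4\log(1/\epsilon)\})$. For fixed $\gamma$ and $\epsilon\to0$, any diverging number of unlabeled observations gives consistency. Conversely, for $\gamma\le1/2$ no rule can guarantee an error below $\exp(-3\gamma^2\min\{n,\log(1/\epsilon)\})/32$, and consistency can be impossible without unlabeled data, with a growing number of classes, or in regression. We also give a confidence interval for the error probability of any classifier whose conditional error has vanishing variance. The rule is finite but not computationally practical.

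*Key words and phrases:* Classification, consistency in selection, data splitting, distribution-free inference, unlabeled data.

## 1. Introduction

A statistician with $n$ labeled observations and two learning methods wants to know which method does better when trained on $n$ observations. Data splitting answers a different question, since the methods are trained on fewer. Yang (2006) obtained conditions on the splitting ratio under which cross validation (CV) selects the better of two classifiers, and he singled out this reduction of the sample size as a major concern. His theorem avoids the difficulty by assuming that the same classifier is better at all large sample sizes. For the remaining case, in which $n$ may lie in a zone where the order changes, he proposed a diagnostic.

Suppose that the methods are ordered at size $n$ and that nothing is known at any other size. Can the better one still be found? It seems that it cannot, for training uses up every label. We show that it can, provided that the order holds with high probability and that some unlabeled inputs are available.

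The framework is as follows. Let $Z^n=(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$, with $X$ in a measurable space and $Y\in\{-1,1\}$. Unlabeled observations are further independent copies of $X$. A classifier is a measurable function $\delta(x;Z^n)\in\{-1,1\}$. Its conditional probability of error is $CPE(\delta;n)=P(\delta(X;Z^n)\ne Y\mid Z^n)$, with mean $PE(\delta;n)$. For two classifiers, put $h=(\delta_1-\delta_2)/2$ and

$$\Delta_n=CPE(\delta_2;n)-CPE(\delta_1;n)=E\big(Yh(X;Z^n)\mid Z^n\big),\qquad D_n=E\big(|h(X;Z^n)|\mid Z^n\big).$$

Thus $\Delta_n$ is the advantage of $\delta_1$, and $D_n\ge|\Delta_n|$ is the rate of disagreement. Our bounds are non-asymptotic. In limit statements, the input space, the distribution and the classifiers may all change with $n$.

Consistency of CV in selection has been studied by Shao (1993), Yang (2006, 2007) and Zhang and Yang (2015); see Arlot and Celisse (2010) and Lei (2025) for reviews. Confidence intervals are given by Bayle, Bayle, Janson and Mackey (2020) and by Xu, Zheng and Yang (2026). This work concerns the fits at the reduced training size. The usual way to pass to the full size is to assume some form of stability under deletion of observations (Rogers and Wagner (1978), Kearns and Ron (1999), Bousquet and Elisseeff (2002)).

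Without stability, the general results known to us are mostly negative. Luo and Barber (2024) proved that a universally valid black-box test comparing expected risks at size $n$ has little power unless the sample is many times larger than $n$. Gastpar, Nachum, Shafer and Weinberger (2024) exhibited classifiers whose conditional error cannot be estimated from the training sample, even with a known input distribution. Talwar (2026) studied the evaluation of a predictor that may have seen the test data, with positive results for nearly discrete distributions and for self-correctable concept classes.

Yang's notion of a better classifier differs from these targets. It asks that the conditional errors be ordered *with high probability*. We show that this probability can be exchanged for an evaluation sample. An advantage $\gamma$ that holds with probability $1-\epsilon$ allows about $\min\{n,\gamma^2\log(1/\epsilon)\}$ labels to be withheld from training while a fixed fraction of the advantage is retained. In particular, a fixed advantage that holds with probability tending to one can always be detected.

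The paper is arranged as follows. Section 2 gives the selection rule, its consistency and the converse results. Section 3 treats confidence intervals. Section 4 chooses the evaluation size when $\gamma$ and $\epsilon$ are unknown. The proofs are in Section 5.

## 2. Consistency in Selection at the Full Sample Size

**Definition 1.** Let $0<\gamma\le s\le1$ and $0<\epsilon<1/2$. We call $\delta_1$ *$(\gamma,\epsilon,s)$-better* than $\delta_2$ at size $n$ if
$$P(\Delta_n\ge\gamma,\ D_n\le s)\ge1-\epsilon .$$
The definition for $\delta_2$ has $-\Delta_n$ in place of $\Delta_n$. When $s=1$ the condition on $D_n$ is empty, and we say *$(\gamma,\epsilon)$-better*.

The definition says nothing about smaller training sets, and the usual resampling schemes can fail completely under it.

**Example 1.** Let $X$ be uniform on $[0,1]$ and $Y=\varphi(X)$. Let $\delta_1$ return $\varphi$ if its training set has $n$ distinct inputs, all labeled according to $\varphi$, and $-\varphi$ otherwise. Let $\delta_2=-\delta_1$. Then $\Delta_n=1$ almost surely. Deleting an observation, repeating one or mislabeling one reverses the order. In particular, CV selects $\delta_2$ at every splitting ratio.

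### 2.1. Completing the training sample

We set aside $n_2$ observations and fill their places with artificially labeled inputs. The classifiers are run at size $n$ on all such completions, and a linear program decides how to weight the results.

Choose an even integer $2\le n_2\le n$, an integer $m\ge1$ and $s\in(0,1]$. Put
$$n_1=n-n_2,\qquad K=\lceil 2n_2e^{3m}/s^2\rceil,\qquad \tau=e^{-5mn_2},\qquad \sigma=\min(2s,1).$$
For vectors in $\mathbb R^K$, write $\langle a,g\rangle=K^{-1}\sum_j a(j)g(j)$. Divide the last $n_2$ observations into $n_2/2$ pairs. For each pair $(X,Y),(X',Y')$, carry out the following steps with new unlabeled data.

1. Insert $X$ at a uniformly random position $I$ among $K-1$ unlabeled inputs, obtaining a list $u_1,\dots,u_K$. Independently, insert $X'$ at a uniformly random position $J$ among $K-1$ others, obtaining $v_1,\dots,v_K$.

2. A *completion* $\omega=(T,\eta)$ consists of a tuple $T=(t_1,\dots,t_{n_2})$ of distinct indices in $\{1,\dots,K\}$ and labels $\eta\in\{-1,1\}^{n_2}$. Train both classifiers on $Z^{n_1}$ followed by $(u_{t_1},\eta_1),\dots,(u_{t_{n_2}},\eta_{n_2})$. Let $h_\omega$ be the vector of values of $(\delta_1-\delta_2)/2$ at $v_1,\dots,v_K$. If more than $\sigma K$ entries are nonzero, replace $h_\omega$ by $0$.

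3. For hypothetical labelings $y,a\in\{-1,1\}^K$ of the two lists, let
$$L(y,a)=\max\big\{r:\ P_T\big(\langle a,h_{(T,y_T)}\rangle<r\big)\le\tau\big\},$$
where $T$ is uniformly distributed and $y_T=(y_{t_1},\dots,y_{t_{n_2}})$. Find vectors $g_{i,b}$, for $1\le i\le K$ and $b=\pm1$, in the convex hull of the $h_\omega$ such that
$$\frac1K\sum_{i=1}^K\langle a,g_{i,y_i}\rangle\ \ge\ L(y,a)-3\sigma\sqrt{\frac{\log(e/\sigma)}{m}}\qquad\text{for all }y,a. \tag{1}$$

4. Record $W=Y'g_{I,Y}(J)$.

Let $\overline W$ be the average of the $n_2/2$ recorded values. We select $\delta_1$ if $\overline W>0$, and $\delta_2$ otherwise. Fewer than $n_2K$ unlabeled observations are used.

**Lemma 1.** *The system* (1) *always has a solution.*

The array $(h_\omega)$ has finitely many possible values. We fix one solution for each, so the solution depends on the data only through this array.

Lemma 1 is the main step. The quantile $L(y,a)$ is an advantage that $\delta_1$ attains for nearly all correctly labeled completions. The lemma says that almost the same advantage can be attained on average from *one* correct label, simultaneously for all labelings. The reason is that a few random labelings which agree at a random position usually agree at many other positions. They then share a correct completion that is favorable to each of them, and a sampling argument passes from a few labelings to all.

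The sampling argument is Maurey's (Pisier (1981)), and its use here is akin to the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai (2020). Solving a finite problem over the labelings of an exchangeable list is an idea of Haussler, Littlestone and Warmuth (1994); see Dughmi and Pour (2026) for a semi-supervised version. Artificial training points appear, in other ways, in Axelrod, Garg, Sharan and Valiant (2020) and Garg, Balakrishnan, Kolter and Lipton (2021).

### 2.2. When is the selection consistent?

The tails of $\overline W$ are controlled by those of the unobservable $\Delta_n$.

**Theorem 1.** *Let $\beta=8s\sqrt{\log(e/s)/m}$. For any two classifiers, any distribution of $(X,Y)$, any real $r$ and any $0<t\le s$,*
$$P(\overline W\le r-\beta-t)\le e^{10mn_2}P(\Delta_n<r\text{ or }D_n>s)+e^{-n_2t^2/(10s)},$$
$$P(\overline W\ge r+\beta+t)\le e^{10mn_2}P(\Delta_n>r\text{ or }D_n>s)+e^{-n_2t^2/(10s)}.$$

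The factor $e^{10mn_2}$ does not involve the total sample size. Balancing the two terms gives our main result on selection.

**Theorem 2.** *Given $(\gamma,\epsilon,s)$, let*
$$R=\frac\gamma s,\qquad n_*=\min\Big\{n,\ \frac{R^2\log(1/\epsilon)}{\log(e/s)}\Big\}.$$
*Take $m=\lceil256\log(e/s)/R^2\rceil$, and let $n_2$ be the largest even integer not exceeding $\min\{n,\log(1/\epsilon)/(20m)\}$. If this is zero, select arbitrarily. Whenever one classifier is $(\gamma,\epsilon,s)$-better than the other at size $n$, the probability of selecting the worse one is at most*
$$3\exp(-c\,n_*\gamma^2/s),\qquad c=4\times10^{-6}.$$

**Corollary 1.** *Let $\gamma_n$ and $\epsilon_n$ be given, and suppose that one classifier is $(\gamma_n,\epsilon_n)$-better than the other at size $n$. The following hold uniformly over such classifiers and distributions.*

(a) *The rule of Theorem 2 is consistent if $n\gamma_n^2\to\infty$ and $\gamma_n^4\log(1/\epsilon_n)\to\infty$.*

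(b) *If $\gamma_n=\gamma$ is fixed and $\epsilon_n\to0$, then for any $N_n\to\infty$ one can choose $n_2$ so that the rule is consistent and uses at most $N_n$ unlabeled observations.*

**Remarks.**

1. The condition in Yang (2006, Theorem 1) has the form $n_2\gamma^2/s\to\infty$, with the advantage and the disagreement measured at size $n_1$. Ours is $n_*\gamma^2/s\to\infty$, with both measured at size $n$. The ratio $R$ corresponds to his essential error probability difference. Here it also determines how many labels can be withheld.

2. The advantage may tend to zero. If $P(|\Delta_n-E\Delta_n|>x)\le2e^{-c'nx^2}$ for a constant $c'>0$, part (a) applies with $\gamma_n=|E\Delta_n|/2$ as soon as $n\gamma_n^6\to\infty$.

3. The rule sees the classifiers only through finitely many fits and predictions. However, $K$ is exponential in $m$, and (1) has $4^K$ constraints. The results describe what is statistically possible; we do not propose the rule for routine computation.

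### 2.3. How far can the conditions be relaxed?

In the lower bounds, a rule may be randomized and may know the classifiers and the family of distributions.

**Theorem 3.** *Let $n\ge1$, $0<\gamma\le1/2$ and $0<\epsilon<1/2$. For each statement below there are two classifiers and a finite family of distributions with a common, known law of $X$. Under each member one classifier is $(\gamma,\epsilon)$-better at size $n$, and the statement holds.*

(a) *Every rule based on $Z^n$ selects the worse classifier, for some member, with probability at least*
$$\tfrac1{32}\exp\big(-3\gamma^2\min\{n,\log(1/\epsilon)\}\big).$$

(b) *Let $g(x;Z^k)\in[-1,1]$ be based on $k$ labeled observations. If $E\,Yg(X;Z^k)$ is at least $\gamma/4$ whenever $\delta_1$ is better, and at most $-\gamma/4$ whenever $\delta_2$ is better, then*
$$n-k\le3\gamma^2\log_2(1/\epsilon)+2\log_2(8/\gamma).$$

For fixed $\gamma\le1/2$, Theorems 2 and 3(a) show that uniformly consistent selection is possible if and only if $\epsilon_n\to0$. They also show that the best error probability decays exponentially in $\min\{n,\log(1/\epsilon)\}$. Part (b) shows that the evaluation size of order $\gamma^2\log(1/\epsilon)$ cannot be enlarged, apart from a constant factor and the additive logarithm.

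For vanishing $\gamma$ a gap remains. The sufficient condition involves $\gamma^4\log(1/\epsilon)$ and the necessary one $\gamma^2\log(1/\epsilon)$. We have not determined the correct exponent.

**Example 2.** The proof of Theorem 3 also gives a sequence of problems in which one classifier is better *with probability one*, by an amount that is bounded away from zero in probability and has mean at least $3^{-1/2}$. Yet every rule errs with probability at least $1/16$ in the worst case. Yang's definition of "asymptotically better" allows a margin that shrinks as $\epsilon\to0$, and it is satisfied along this sequence. At the full sample size, therefore, it matters how fast the margin shrinks. A large difference in expected errors is not sufficient either.

### 2.4. Why two classes, and why unlabeled data?

**Theorem 4.** *Let $n\ge1$ and $0<\epsilon<1/2$, and let $q\ge1+1/\epsilon$ be prime. Consider any one of the following settings:*

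(a) *binary classification, with no unlabeled data;*

(b) *classification with $q$ classes, with the law of $X$ known;*

(c) *regression with $Y\in[0,1]$ and squared loss, with the law of $X$ known.*

*There are two methods and a finite family of distributions such that, under each member, one method has conditional risk at size $n$ smaller than the other's by at least $2/27$ with probability at least $1-\epsilon$. Nevertheless, every rule based on $Z^n$ selects the worse method, for some member, with probability at least $(1-\epsilon)/2$.*

Thus Corollary 1(b) has no analogue in these settings. Yang (2006) found that comparing classifiers can require a much larger evaluation share than comparing regression procedures. At the full sample size, it is binary classification that admits a general solution.

## 3. Confidence Interval at the Full Sample Size

Theorem 1 also gives an interval for $E\Delta_n=PE(\delta_2;n)-PE(\delta_1;n)$. No ordering of the classifiers is needed.

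**Theorem 5.** *Let $0<\alpha<1$. Take $s=1$ and $m=n_2\ge10\log(2/\alpha)$, and put*
$$w=\frac{9+\sqrt{10\log(2/\alpha)}}{\sqrt{n_2}}.$$
*For any two classifiers and any distribution,*
$$P\big(|\overline W-E\Delta_n|\ge w\big)\le\alpha+n_2e^{10n_2^2}\operatorname{Var}(\Delta_n).$$

Hold $n_2$ fixed, at a value that makes $w$ as small as desired. Then $\overline W\pm w$ has asymptotic coverage at least $1-\alpha$ along every sequence of problems with $\operatorname{Var}(\Delta_n)\to0$. No rate is required, and the number of unlabeled observations stays bounded. Given a bound on the variance that tends to zero, a slowly increasing $n_2$ makes $\overline W-E\Delta_n\to0$ in probability.

For a single classifier $\delta$, take $\delta_1=\delta$ and $\delta_2=-\delta$, so that $\Delta_n=1-2\,CPE(\delta;n)$. It follows that $PE(\delta;n)$ can be estimated from $n$ labels and unlabeled data whenever $CPE(\delta;n)$ concentrates. This condition concerns the distribution of one number. The fitted classifier itself may change entirely when an observation is removed or replaced.

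There is no conflict with Luo and Barber (2024), whose tests must also be valid when the conditional risk does not concentrate.

## 4. Sequential Choice of the Evaluation Size

The rule of Theorem 2 uses $\gamma$ and $\epsilon$. When these are unknown, we examine increasing evaluation sizes, in the spirit of Yang's diagnostic, and stop at the first clear result.

Fix $0<\alpha<1$. At stage $k=1,2,\dots$, compute $\overline W_k$ with $s=1$, with $m=m_k=256\cdot4^k$, and with $n_2=\ell_k$, the smallest even integer not less than $40\cdot4^k\log(2k^2/\alpha)$. Stop at the first $k$ for which $|\overline W_k|\ge2^{-k}$, and select by the sign of $\overline W_k$. If a stage with $\ell_k>n$ is reached, select arbitrarily.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Suppose that one classifier is $(\gamma,\epsilon)$-better at size $n$. Let $A=\log\big(2\{\log_2(4/\gamma)\}^2/\alpha\big)$, and suppose that $n\ge CA/\gamma^2$. With probability at least*
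$$1-\alpha-\epsilon\exp(CA/\gamma^4),$$
*the sequential rule selects the better classifier and uses a number of unlabeled observations bounded in terms of $\gamma$ and $\alpha$ alone.*

Hence a single rule, depending only on $\alpha$, has limiting error probability at most $\alpha$ whenever some fixed advantage holds with probability tending to one.

## 5. Proofs

We use two standard inequalities (Boucheron, Lugosi and Massart (2013, Chap. 2)). Let $\bar\xi$ be the average of $N$ i.i.d. variables with values in $[-1,1]$ and second moment at most $v$. For $x>0$, each of $P(\bar\xi-E\bar\xi\ge x)$ and $P(\bar\xi-E\bar\xi\le-x)$ is at most $\exp(-Nx^2/2)$ (Hoeffding), and at most $\exp\{-Nx^2/(2v+2x/3)\}$ (Bernstein).

**Proof of Lemma 1.** Every $h_\omega$ has entries in $[-1,1]$ and satisfies $K^{-1}\sum_j|h_\omega(j)|\le\sigma$. Hence $|\langle a,h_\omega\rangle|\le\sigma$ and $|L(y,a)|\le\sigma$. Put $\Lambda=\log(e/\sigma)\ge1$.

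The array $(g_{i,b})$ ranges over a polytope, and (1) is a finite system of linear inequalities. By the minimax theorem, it suffices to find, for each probability distribution $\pi$ of $(y,a)$, an array such that
$$E_\pi\Big[\frac1K\sum_i\langle a,g_{i,y_i}\rangle-L(y,a)\Big]\ge-3\sigma\sqrt{\Lambda/m}. \tag{2}$$

*Step 1: sampling labelings.* Let $p_{i,b}=\pi(y_i=b)$. For $p_{i,b}>0$, define
$$k_{i,b}=\Big\lceil\frac{m}{\log(e/p_{i,b})}\Big\rceil\in\{1,\dots,m\}.$$
Draw $(I,B)$ with $P(I=i,B=b)=p_{i,b}/K$, and write $k=k_{I,B}$. The definition of $k_{i,b}$, and the fact that a distribution on two points has entropy at most $\log2$, give
$$p_{i,b}^{\,1-k_{i,b}}\le e^m,\qquad E\,\frac1k\le\frac{E\log(e/p_{I,B})}m\le\frac{1+\log2}m. \tag{3}$$
Given $(I,B)=(i,b)$, draw $(y^1,a^1),\dots,(y^k,a^k)$ independently from $\pi(\cdot\mid y_i=b)$.

*Step 2: the labelings agree at many positions.* Let $G$ be the set of positions at which $y^1,\dots,y^k$ all agree, and let $F$ be the event $|G|<e^{-3m}K$. We use the same notation for $l$ independent draws from $\pi$, whose joint law is $\pi^l$. Then
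$$P(F)=\sum_{l=1}^m\ \sum_{(i,b):\,k_{i,b}=l}\frac{p_{i,b}^{\,1-l}}K\ \pi^l\big(y_i^1=\dots=y_i^l=b,\ F\big).$$
The number of pairs $(i,b)$ with $y_i^1=\dots=y_i^l=b$ is $|G|$. Thus, by (3),
$$P(F)\le e^m\sum_{l=1}^mE_{\pi^l}\Big[\frac{|G|}K\mathbf 1_F\Big]\le me^{-2m}. \tag{4}$$

*Step 3: a common completion.* Suppose that $F$ does not occur. Since $K\ge2n_2e^{3m}$, the probability that all indices of a uniform $T$ lie in $G$ is at least
$$\Big(\frac{|G|-n_2}K\Big)^{n_2}\ge\Big(\frac{e^{-3m}}2\Big)^{n_2}>e^{-4mn_2}\ge m\tau .$$
For each $\nu\le k$, the tuples $T$ with $\langle a^\nu,h_{(T,y^\nu_T)}\rangle<L(y^\nu,a^\nu)$ have probability at most $\tau$. As $k\le m$, some $T$ with indices in $G$ avoids all $k$ exceptional sets. The labelings coincide on this $T$, so they define one completion $\omega$, and
$$\langle a^\nu,h_\omega\rangle\ge L(y^\nu,a^\nu),\qquad\nu=1,\dots,k.$$
On $F$, let $\omega$ be any fixed completion. Write $\hat a$ and $\hat L$ for the averages of $a^\nu$ and $L(y^\nu,a^\nu)$ over $\nu\le k$. In both cases,
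$$\langle\hat a,h_\omega\rangle\ge\hat L-2\sigma\mathbf 1_F. \tag{5}$$

*Step 4: the sampling error.* Let $\bar a=E(\hat a\mid I,B)$ and $\xi=\hat a-\bar a$. Given $(I,B)$, Hoeffding's inequality bounds the probability of $|\xi(j)|>x$ by $2e^{-kx^2/2}$. Put $x_0=\sqrt{2\Lambda/k}$. However $\omega$ depends on the draws,
$$\langle\xi,h_\omega\rangle\le\sigma x_0+\frac1K\sum_j(|\xi(j)|-x_0)_+ .$$
Moreover,
$$E\big[(|\xi(j)|-x_0)_+\mid I,B\big]\le\int_{x_0}^\infty2e^{-kx^2/2}\,dx\le\frac{2e^{-\Lambda}}{kx_0}=\frac{\sigma x_0}{e\Lambda}\le\frac{\sigma x_0}e.$$
By (3) and Jensen's inequality,
$$E\langle\xi,h_\omega\rangle\le(1+e^{-1})\sqrt{2(1+\log2)}\ \sigma\sqrt{\Lambda/m}\le2.6\,\sigma\sqrt{\Lambda/m}. \tag{6}$$

Now set $g_{i,b}=E(h_\omega\mid I=i,B=b)$, choosing any point of the convex hull when $p_{i,b}=0$. On $\{I=i,B=b\}$ we have $\bar a=E_\pi(a\mid y_i=b)$. Also $E\hat L=E_\pi L$. The left side of (2) therefore equals $E\langle\bar a,h_\omega\rangle-E\hat L$. By (4)–(6), this is at least
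$$-2.6\,\sigma\sqrt{\Lambda/m}-2\sigma me^{-2m}.$$
Since $2me^{-2m}\le0.3/\sqrt m$ for $m\ge1$, (2) follows. This proves Lemma 1.

**Proof of Theorem 1.** Let $H=\{\Delta_n<r\text{ or }D_n>s\}$. If $r>s$, then $P(H)=1$ and the first inequality is trivial, so assume $r\le s$. By Markov's inequality,
$$P\big\{P(H\mid Z^{n_1})>\tau^2\big\}\le e^{10mn_2}P(H). \tag{7}$$
From now on we condition on a value of $Z^{n_1}$ for which $P(H\mid Z^{n_1})\le\tau^2$. The $n_2/2$ recorded values are then i.i.d. We bound the first two moments of one of them.

Attach to the unlabeled inputs their unobserved labels, and let $y$ and $a$ be the true labelings of the two lists. The labeled lists are independent i.i.d. samples, and they are independent of $(I,J)$. The array $(g_{i,b})$ is a function of the lists, and $W=a(J)g_{I,y_I}(J)$. Averaging over $(I,J)$ and using (1), we get
$$EW=E\,\frac1K\sum_i\langle a,g_{i,y_i}\rangle\ge EL(y,a)-3\sigma\sqrt{\frac{\log(e/\sigma)}m},\qquad EW^2\le E|W|\le\sigma. \tag{8}$$

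Put $r'=r-s/\sqrt m$. For each fixed $T$, the completion $(T,y_T)$ consists of $n_2$ i.i.d. observations from the true distribution. With probability at least $1-\tau^2$, the classifiers trained with it therefore have advantage at least $r$ and disagreement at most $s$.

The second list is independent of this training set. Given such a training set, Hoeffding's inequality shows that the vector in step 2 is replaced by zero with probability at most $e^{-Ks^2/2}$. It also shows that the inner product of the original vector with $a$ is below $r'$ with probability at most $e^{-Ks^2/(2m)}$. Since $e^{3m}\ge20m^2$,
$$\frac{Ks^2}{2m}\ge\frac{n_2e^{3m}}m\ge20mn_2 .$$
The two probabilities thus add to at most $2\tau^4\le\tau^2$. Averaging over $T$ gives
$$E\,P_T\big(\langle a,h_{(T,y_T)}\rangle<r'\big)\le2\tau^2.$$

If $L(y,a)<r'$, the inner probability exceeds $\tau$. Hence $P(L(y,a)<r')\le2\tau$. Since $L\ge-\sigma\ge-2s$ and $r'\le s$,
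$$EL(y,a)\ge r'-6s\tau\ge r-2s/\sqrt m .$$
As $s\le\sigma\le2s$, (8) now gives $EW\ge r-\beta$ and $EW^2\le2s$. By Bernstein's inequality, for $t\le s$ the conditional probability of $\overline W\le r-\beta-t$ is at most
$$\exp\Big(-\frac{(n_2/2)t^2}{4s+2t/3}\Big)\le\exp\Big(-\frac{n_2t^2}{10s}\Big).$$
Adding (7) proves the first inequality.

The system (1) also contains the constraint for $(y,-a)$. The same argument, with $-a,-W,-\Delta_n,-r$ in place of $a,W,\Delta_n,r$, gives the second inequality. This proves Theorem 1.

**Proof of Theorem 2.** The choice of $m$ gives $\beta\le\gamma/2$. Suppose that $n_2\ge2$, and apply Theorem 1 with $t=\gamma/2$. Use the first inequality with $r=\gamma$ if $\delta_1$ is better, and the second with $r=-\gamma$ otherwise. The probability of wrong selection is at most
$$e^{10mn_2}\epsilon+\exp\{-n_2\gamma^2/(40s)\}. \tag{9}$$
The first term is at most $\sqrt\epsilon\le e^{-n_*/2}$. Since $m\le257\log(e/s)/R^2$, we have $n_2\ge n_*/5140-2$. As $\gamma^2/s\le1$, the second term is at most $e^{1/20}\exp(-cn_*\gamma^2/s)$, and the stated bound follows. If $n_2=0$, then $n_*\le10280$ and the stated bound exceeds one. This proves Theorem 2.

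**Proof of Corollary 1.** Part (a) is Theorem 2 with $s=1$. For (b), take $s=1$ and $m=\lceil256/\gamma^2\rceil$. Let $n_2\to\infty$ so slowly that $n_2\le n$, $n_2K\le N_n$ and $e^{10mn_2}\epsilon_n\to0$. Then (9) tends to zero. This proves Corollary 1.

**Proof of Theorem 3.** We adapt the nearly orthogonal labelings of Gastpar et al. (2024). Let $X$ be uniform on $\{-1,1\}^{2d}$. Under $P_j$, $1\le j\le2d$, let $Y=X(j)$. Put $\theta_j=1$ for $j\le d$ and $\theta_j=-1$ otherwise. Let $V$ be the set of coordinates that agree with all $n$ training labels, and put
$$S(x)=\sum_{i\in V}\theta_ix(i).$$
Let $\delta_1(x)=1$ exactly when $S(x)>0$, and $\delta_2(x)=1$ exactly when $S(x)<0$. Then $h=\operatorname{sign}S$.

Under $P_j$ we have $j\in V$, and every other coordinate belongs to $V$ independently with probability $2^{-n}$. A sum of $N$ independent fair signs has mean absolute value at least $\sqrt{N/2}$ (Szarek (1976)). By symmetry among the terms of $S$,
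$$\theta_j\Delta_n=\frac{E(|S(X)|\mid Z^n)}{|V|}\ge\frac1{\sqrt{2|V|}}. \tag{10}$$

Give $j$ the uniform prior. Its posterior is uniform on $V$. When $V$ consists of two coordinates with opposite values of $\theta$, every rule errs with conditional probability $1/2$. The average error is therefore at least
$$\tfrac12\,d2^{-n}(1-2^{-n})^{2d-2}\ge d2^{-n-2}, \tag{11}$$
provided that $d=1$ or $d\le2^{n-2}$.

Now take
$$M=\lfloor1/(2\gamma^2)\rfloor\ge2,\qquad\lambda=\epsilon^{1/M},\qquad d=\max\{1,\lfloor\lambda2^{n-2}\rfloor\}.$$
Then $M\ge1/(3\gamma^2)$, so $\lambda\ge\epsilon^{3\gamma^2}$. Also $d\ge\lambda2^{n-3}$. If $d=1$, then $|V|\le M$ always. Otherwise,
$$P_j(|V|>M)\le(2d2^{-n})^M\le\lambda^M=\epsilon.$$
By (10), $\delta_1$ is $(\gamma,\epsilon)$-better when $\theta_j=1$, and $\delta_2$ is when $\theta_j=-1$. By (11), every rule has average error at least $\epsilon^{3\gamma^2}/32$. This proves (a) when $\log(1/\epsilon)\le n$.

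In the other case take $X$ constant, $\delta_1\equiv1$, $\delta_2\equiv-1$ and $EY=\pm\gamma$. The two laws of $Z^n$ have Hellinger affinity $(1-\gamma^2)^{n/2}$. The average error of a test is at least one quarter of the squared affinity, and hence at least $e^{-3n\gamma^2}/4$. This completes (a).

For (b), return to the $P_j$. Let $V_k$ be the set of coordinates that agree with the first $k$ labels. Let $E_0$ refer to labels that are fair signs independent of the inputs. Relative to that law, $Z^k$ has density $2^k\mathbf 1_{\{j\in V_k\}}$ under $P_j$. Averaging the hypothesis over $j$ and using the Cauchy–Schwarz inequality, we obtain
$$\frac\gamma4\le\frac{2^k}{2d}\,E_0\Big[g(X;Z^k)\sum_{j\in V_k}\theta_jX(j)\Big]\le\frac{2^k}{2d}\sqrt{E_0|V_k|}=\sqrt{\frac{2^k}{2d}} .$$
Thus $2^{n-k}\le64/(\lambda\gamma^2)$, which gives (b). This proves Theorem 3.

For Example 2, take $n\ge2$ and $d=2^{n-2}$. Then $E_j|V|\le3/2$, and the assertions follow from (10), (11), and the inequalities of Markov and Jensen.

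**Proof of Theorem 4.** The construction uses the idea of threshold secret sharing (Blakley (1979)). Let $(\xi,\zeta)$ be uniform on $\mathbb F_q^n\times\mathbb F_q$. For $w\in\mathbb F_q^n$ and $j\in\{1,2\}$, the model $(w,j)$ is
$$U=w\cdot\xi+j\zeta.$$
Given $n$ observations, let $\Xi$ be the matrix with rows $\xi_1,\dots,\xi_n$. It is singular with probability at most $\sum_{i=1}^nq^{-i}\le\epsilon$.

When $\Xi$ is invertible, method $l\in\{1,2\}$ solves the equations $U_i=\hat w_l\cdot\xi_i+l\zeta_i$, $i\le n$, and predicts $\hat U_l=\hat w_l\cdot\xi+l\zeta$. Otherwise it predicts $0$. Under $(w,j)$ with $\Xi$ invertible, $\hat U_j=U$. On the other hand, $\hat U_{3-j}-U$ is a linear function of the new input with a nonzero coefficient on $\zeta$, so it is uniform on $\mathbb F_q$.

For (a), take $X=(\xi,\zeta,U)$ and $Y\equiv1$, and let $\delta_l(X)=1$ exactly when $\hat U_l=U$. For (b), take $X=(\xi,\zeta)$ and $Y=U$. In both cases the conditional risks are $0$ and $1-1/q$.

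For (c), identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, take $X=(\xi,\zeta)$ and $Y=U/q$, and predict $\hat U_l/q$. Method $j$ has risk zero. The other has risk at least
$$\frac1q\sum_{|i|\le(q-1)/2}\frac{i^2}{q^2}=\frac{q^2-1}{12q^2}\ge\frac2{27}.$$

Finally, let $(w,j)$ be uniform. Given $(\xi_i,\zeta_i)_{i\le n}$ with $\Xi$ invertible, $(U_1,\dots,U_n)$ is uniform on $\mathbb F_q^n$ for either value of $j$. On this event the data are independent of $j$, so every rule has average error at least $(1-\epsilon)/2$. This proves Theorem 4.

**Proof of Theorem 5.** Here $\beta=8/\sqrt{n_2}$. Take $t=\sqrt{10\log(2/\alpha)/n_2}\le1$. Apply the first inequality of Theorem 1 with $r=E\Delta_n-n_2^{-1/2}$, and the second with $r=E\Delta_n+n_2^{-1/2}$. Their sum is
$$P(|\overline W-E\Delta_n|\ge w)\le e^{10n_2^2}P\big(|\Delta_n-E\Delta_n|>n_2^{-1/2}\big)+\alpha.$$
Chebyshev's inequality proves Theorem 5.

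**Proof of Theorem 6.** Suppose that $\delta_1$ is better; the other case is symmetric. Let $k_0$ be the least $k\ge1$ with $2^{1-k}\le\gamma$. Then $2^{k_0}<4/\gamma$, so
$$m_{k_0}\le4096/\gamma^2,\qquad \ell_{k_0}\le641A/\gamma^2.$$
For $C\ge641$, all stages up to $k_0$ can be carried out.

At stage $k$ we have $\beta=2^{-k-1}$. Theorem 1, with $r=\gamma$ and $t=2^{-k-1}$, gives
$$P(\overline W_k\le\gamma-2^{-k})\le\epsilon e^{10m_k\ell_k}+\frac\alpha{2k^2}.$$
Summed over $k\le k_0$, these bounds are at most $\alpha+\epsilon\exp(CA/\gamma^4)$ for a large enough absolute constant $C$. Outside the corresponding events, no stage $k\le k_0$ has $\overline W_k\le-2^{-k}$, and $\overline W_{k_0}>\gamma-2^{-k_0}\ge2^{-k_0}$. The rule therefore stops by stage $k_0$ and selects $\delta_1$. The number of unlabeled observations used up to that stage depends only on $\gamma$ and $\alpha$. This proves Theorem 6.
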